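\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\q}{\mathsf q}
\newcommand{\tr}{\operatorname{tr}}
\title{Minimax bounds for the approximation of Gaussian fields\\ by neural networks with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A neural network of width $n$ with independent Gaussian weights approximates the marginals of its Gaussian limit at rate $1/n$. We prove that no other law of the weights does better once the input dimension $n_0$ exceeds a constant multiple of $n$. Let $G$ be a Gaussian field on the sphere with a non-affine dot-product covariance, and take any random network with $n$ neurons in its first hidden layer. Its depth, its activations and the joint law of its weights are unrestricted. Then there are four inputs on which the network is at total variation and Wasserstein distance at least $c/n$ from $G$. For every $d\ge4$, there are $d$ inputs on which the Hellinger distance is at least $c\min\{1,d/n\}$. For $C^3$ covariances and noisy observations we construct a network attaining this bound uniformly over all inputs, which identifies the minimax rate. In arbitrary input dimension, we express the optimal rate for networks with a Gaussian output layer through the spectrum of $G$. We also show that the optimal exponent for shallow ReLU networks with arbitrary weights and normalized variance is $1+\Theta(1/n_0)$.
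\end{abstract}

\tableofcontents

\section{Introduction and statement of the main results}

\subsection{Overview}

A fully connected network with independent Gaussian weights converges to a Gaussian field as its hidden layers become wide \cite{Neal}. Celli and Peccati \cite{CP} proved that, for widths of order $n$, the non-degenerate finite-dimensional marginals converge at rate $1/n$ in the total variation and $2$-Wasserstein distances. The matching lower bound \cite{FHMNP} is specific to Gaussian weights.

The law of the weights, however, is a design choice. One can use orthogonal or stratified weights, or tune a prior so that it imitates a prescribed Gaussian field \cite{MOB,TRMF}. We ask how accurately \emph{any} random network of width $n$ can imitate a Gaussian field, and on how many inputs. A network that knows the inputs in advance can simply interpolate a Gaussian vector. We therefore fix the law of the network first and take the worst case over the inputs.

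\begin{theorem}[\bf Informal version of Theorems \ref{t:lower} and \ref{t:upper}]
Let $G$ be the Gaussian limit of a non-linear network, and let the input dimension be at least a constant multiple of $n$. No random network with $n$ neurons in its first hidden layer approximates all four-point marginals of $G$ with error $o(1/n)$. If the covariance of $G$ is smooth, the best possible error on $d\ge4$ noisy observations is of order $\min\{1,d/n\}$. In particular, a network can be indistinguishable from $G$ on all data sets of size $d$ if and only if $d=o(n)$.
\end{theorem}

These bounds do not come from counting parameters: the later layers may be arbitrarily large, and four inputs already reveal the width. Theorems \ref{t:last} and \ref{t:shallow} deal with small input dimensions.

All random fields and kernels below are jointly measurable. We write $d_{TV}$, $W_1$, $W_2$ and $D(\cdot\|\cdot)$ for the total variation distance, the Wasserstein distances and the relative entropy. The \emph{Hellinger distance} between finite measures is $d_H(\mu,\nu)=(\int(\sqrt{d\mu}-\sqrt{d\nu})^2)^{1/2}$. For probability measures,
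\begin{equation}\label{e:compare}
\tfrac12d_H^2\le d_{TV}\le d_H,\qquad d_H(\mu,\nu)^2\le\min\{D(\mu\|\nu),D(\nu\|\mu)\}.
\end{equation}
Distances between random vectors are distances between their laws. The positive constants $c,C$ may change from line to line.

\subsection{Main abstract bounds}

Our lower bound for many inputs rests on an inequality for random arrays.

\begin{defin}[\bf Sampled sign arrays]\label{d:array}
Let $S$ be a probability space and let $T:S\times S\to[-1,1]$ be a random kernel, viewed also as an operator on $L^2(S)$. Put $\q(T)=\|TT^*\|_{HS}^2$. To obtain the $m\times m$ \emph{array sampled from $T$}, draw $T$, then independent points $u_1,\dots,u_m,v_1,\dots,v_m$ of $S$, and then independent signs $X_{ab}\in\{\pm1\}$ with means $T(u_a,v_b)$.
\end{defin}

\begin{theorem}\label{t:array}
Let $m\ge2$, and let $X,X'$ be the $m\times m$ arrays sampled from random kernels $T,T'$. For an absolute constant $C$,
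\[
\E\min\{1,m^2\q(T)\}\le C\big(d_H(X,X')+m^2\,\E\,\q(T')\big).
\]
\end{theorem}

Our upper bound rests on an estimate for conditionally Gaussian vectors. For a random positive semi-definite matrix $A$, let $\N(A)$ be the law of $A^{1/2}\xi$, where $\xi$ is a standard Gaussian vector independent of $A$. The symbol $\circ$ denotes the entrywise product of matrices.

\begin{theorem}\label{t:schur}
Let $\Sigma,M\in\R^{d\times d}$ be positive semi-definite and let $\tau>0$. Let $\widehat\Sigma=\frac1m\sum_{t=1}^mz_tz_t^T$, with $z_t$ independent of law $\N(\Sigma)$. For absolute constants $c,C$,
\[
d_H\big(\N(\tau^2I+\widehat\Sigma\circ M),\N(\tau^2I+\Sigma\circ M)\big)\le\frac Cm\min\Big\{d,\frac{\tr(\Sigma\circ M)}{\tau^2}\Big\}+Ce^{-cm}.
\]
\end{theorem}

\subsection{Neural networks as functions of few linear forms}

The inputs lie in the unit sphere $\Sp$ of $\R^{n_0}$, where $n_0\ge2$.

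\begin{hyp}\label{h:G}
The target $G$ is a centered Gaussian field on $\Sp$ with covariance $K(x,y)=\kappa(\langle x,y\rangle)$, where $\kappa(t)=\sum_{j\ge0}a_jt^j$, $a_j\ge0$ and $\kappa(1)=1$. Moreover, $a_j>0$ for some $j\ge2$.
\end{hyp}

This assumption holds throughout. Up to a rescaling of inputs and outputs, it is satisfied by the Gaussian limit of every fully connected network with a non-affine, polynomially bounded activation. To see this, expand the activation in Hermite polynomials in the recursion for the covariance.

\begin{defin}[\bf Networks with arbitrary weights]
The class $\mathcal F_n$ consists of all random fields $f(x)=g(Wx)$, $x\in\Sp$, where $W$ is a random $n\times n_0$ matrix and $g:\R^n\to\R$ is a random measurable function. The joint law of $(W,g)$ is arbitrary.
\end{defin}

Every fully connected network whose first hidden layer has $n$ neurons belongs to $\mathcal F_n$, before or after training. No independence, moment or smoothness condition is imposed.

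Fix a noise level $\tau\ge0$. For a field $h$ and inputs $\X=(x_1,\dots,x_d)\in\Sp^d$, the vector of observations is
\[
h_\X=(h(x_i)+\tau\xi_i)_{i\le d},
\]
where $\xi$ is standard Gaussian and independent of $h$. The worst-case errors of $f$ are
\[
\mathcal E_{TV}(f,d)=\sup_{\X\in\Sp^d}d_{TV}(f_\X,G_\X),\qquad \mathcal E_H(f,d)=\sup_{\X\in\Sp^d}d_H(f_\X,G_\X).
\]
Both are non-decreasing in $d$ and non-increasing in $\tau$. Lower bounds with $\tau>0$ are thus the stronger ones. They cannot exploit exact identities, such as the local linearity of a ReLU network.

\subsection{Main results: minimax rates}

\begin{theorem}[\bf Lower bound for all weights]\label{t:lower}
There are constants $c,C$, depending only on $\kappa$ and $\tau\ge0$, such that the following holds whenever $n_0\ge Cn$ and $f\in\mathcal F_n$.
\begin{enumerate}
\item[\rm(i)] There are $x_1,\dots,x_4\in\Sp$ such that
\begin{equation}\label{e:four}
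\Big|\E\,e^{i(f(x_1)-f(x_2)+f(x_3)-f(x_4))}-\E\,e^{i(G(x_1)-G(x_2)+G(x_3)-G(x_4))}\Big|\ge\frac cn.
\end{equation}
On these inputs, the distances $d_{TV}$, $W_1$ and $W_2$ between $f_\X$ and $G_\X$ are at least $c/n$.
\item[\rm(ii)] For every $d\ge4$, one has $\mathcal E_H(f,d)\ge c\min\{1,d/n\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\bf Matching upper bound]\label{t:upper}
Suppose that $\tau>0$ and $\sum_jj^3a_j<\infty$, or that $\tau=0$ and $\kappa$ is a polynomial. For all $n,n_0$ there is $f\in\mathcal F_n$ such that $\mathcal E_H(f,d)\le Cd/n$ for every $d$, where $C=C(\kappa,\tau)$. Consequently,
\begin{equation}\label{e:minimax}
\inf_{f\in\mathcal F_n}\ \sup_{\X\in\Sp^d}d_H(f_\X,G_\X)\asymp\min\Big\{1,\frac dn\Big\}\qquad(d\ge4,\ n_0\ge Cn).
\end{equation}
When $\tau>0$, one can take for $f$ a fully connected network with two hidden layers, the first of width $n$. Its activation may be any continuous non-polynomial function that is injective on some open interval.
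\end{theorem}

If $n_0\le n$, then $G$ itself belongs to $\mathcal F_n$, so the first layer is no obstruction. The last layer still is, as long as the output weights are Gaussian. Let $\mathcal L_n$ be the class of fields $\sum_{j=1}^n\zeta_j\phi_j(x)$, where $\phi_1,\dots,\phi_n$ are arbitrary random functions and $\zeta$ is a standard Gaussian vector independent of them. A network with last hidden width $n-1$ and an independent centered Gaussian output layer lies in $\mathcal L_n$, whatever its other weights. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(\Sp)$, and put $\Lambda(t)=\sum_{j>t}\lambda_j$.

\begin{theorem}[\bf Gaussian output layer]\label{t:last}
Let $\tau>0$ and $d\ge2$. For all $n$ and $n_0$,
\[
c\,\frac{\Lambda(n)^2}{n}\le\inf_{f\in\mathcal L_n}\mathcal E_{TV}(f,d)\le C\,\frac{\Lambda(n/4)^2}{n},
\]
where $c=c(\tau)$ and $C=C(\tau,d)$.
\end{theorem}

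For one hidden layer, we can allow arbitrary weights in fixed dimension.

\begin{theorem}[\bf One hidden layer]\label{t:shallow}
Fix $n_0\ge10$ and $\tau>0$, and put $p=\lfloor n_0/2\rfloor$. Suppose that $\liminf_kk^\alpha\sum_{k\le j\le2k}a_j>0$ for some $\alpha>0$. Let $n\ge2$, and let $f(x)=\sum_{j=1}^n\sigma_j(\langle w_j,x\rangle)$ be any random sum of continuous ridge functions with $\sup_x\E f(x)^2\le1$. Then
\[
\mathcal E_{TV}(f,4)\ge c\,n^{-1-\frac{4\alpha+2}{p-4}}(\log n)^{-2},\qquad c=c(\kappa,\alpha,\tau,n_0).
\]
For the covariance of one bias-free ReLU layer, the hypothesis holds with $\alpha=3/2$. In that case, some ReLU network of the above form satisfies $\mathcal E_{TV}(f,d)\le C(\tau,d,n_0)\,n^{-1-2/(n_0-1)}$.
\end{theorem}

\subsection{Remarks on the main results}

\begin{remark}
Take one hidden layer with Gaussian weights and a polynomially bounded activation, and let $\tau>0$. The bound \eqref{e:CP} below, taken from \cite{CP}, gives $\mathcal E_{TV}(f,d)\le C_d/n$ uniformly in $n_0$. By Theorem \ref{t:lower}, this initialization has the minimax rate in total variation for each fixed $d\ge4$ and $n_0\ge Cn$. This includes ReLU.
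\end{remark}

\begin{remark}
The hypotheses of Theorem \ref{t:lower} cannot be dropped. The field $G$ lies in $\mathcal F_n$ if $n_0\le n$, and in $\mathcal F_1$ if $\kappa$ is affine. For $d=1$, a constant Gaussian field has zero error. We do not determine the minimax rate for $d=2,3$.
\end{remark}

\begin{remark}
The dependence on $d$ in \eqref{e:minimax} is sharp in the Hellinger distance. By \eqref{e:compare}, the threshold $d\asymp n$ is the same in total variation, but there we only locate the error between the orders $\max\{1/n,d^2/n^2\}$ and $d/n$ for $d\le n$. The smoothness condition in Theorem \ref{t:upper} holds for tanh and GELU, but not for ReLU. The second hidden layer in that theorem may be much wider than $n$.
\end{remark}

\begin{remark}
For one bias-free ReLU layer and fixed $n_0$, the eigenvalues computed in \cite{Bach} give $\Lambda(n)\asymp n^{-3/(n_0-1)}$. The rate in Theorem \ref{t:last} is then exactly $n^{-1-6/(n_0-1)}$. In general, the kernel $\langle x,y\rangle^j$ has trace $1$ and squared Hilbert--Schmidt norm at most $(2j/n_0)^j$, so $\Lambda(n)\ge a_j(1-\sqrt{n(2j/n_0)^j})$. Thus, for non-polynomial $\kappa$, the rate in Theorem \ref{t:last} is $1/n$ as soon as $n_0\ge n^\varepsilon$ for a fixed $\varepsilon>0$.
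\end{remark}

\subsection{Application to Bayesian regression}

Let $\tau>0$, regard $h\in\{f,G\}$ as a prior, and write $h_\X=(y_1,\dots,y_d)$. The \emph{posterior predictive law} $\pi^h_k$ is the conditional law of $y_k$ given $y_1,\dots,y_{k-1}$. Upper bounds for the posteriors of Gaussian-initialized networks appear in \cite[Theorem 6]{CP}. The next statement limits what any other prior can achieve.

\begin{coro}
In the setting of Theorem \ref{t:lower}, let $4\le d\le n$. There is $\X\in\Sp^d$ such that, for labels drawn from $G_\X$,
\[
\frac1d\sum_{k=1}^d\E\,D(\pi_k^G\,\|\,\pi_k^f)\ge\frac{cd}{n^2}.
\]
\end{coro}

\begin{proof}
By the chain rule, the sum equals $D(G_\X\|f_\X)$. Apply \eqref{e:compare} and Theorem \ref{t:lower}(ii).
\end{proof}

\subsection{Literature review}

\subsubsection{Rates for a given initialization}

For Gaussian weights, the rate $1/n$ was obtained at one input, with a lower bound, by Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP}. For several inputs it is due to Trevisan \cite{Trev} in Wasserstein distances, and to Celli and Peccati \cite{CP} in total variation. Independent non-Gaussian weights are treated in \cite{C1}, and corrections to the Gaussian limit in \cite{C2,NO}. Each of these works analyzes a prescribed type of initialization.

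\subsubsection{Designed priors and obstructions}

Priors that imitate a given Gaussian field are constructed in \cite{MOB,TRMF}. The closest obstruction known to us is that of Ferko and Mutchler \cite{FM}. They show that a shallow network of finite width cannot reproduce all correlation functions of a Euclidean field, using a correlator whose order grows with the width. Lower bounds for approximating entire functions by ridge sums are classical \cite{Mai}. They do not control marginals of bounded order, which can agree for mutually singular laws. We know of no earlier quantitative lower bound for a bounded number of inputs and arbitrary weights.

\subsubsection{Origin of the tools}

The inequality $(\tr H)^2\le\operatorname{rank}(H)\|H\|_{HS}^2$ is the one behind Welch's bound \cite{Welch}. Signed cycle counts are established tools for detecting latent structure and estimating spectra \cite{BDER,JKL,KV}. De, Mossel and Neeman \cite{DMN} use a noise operator to test whether a function depends on few linear forms. The field in Theorem \ref{t:upper} is related to the tensor sketches of \cite{Ahle}, and the proof of Lemma \ref{l:tail} follows Oliveira \cite{Oli}. In Theorem \ref{t:last} we keep the leading eigenspaces and sample the rest, a standard way of reducing variance (see e.g.\ \cite{MMMW}).

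\subsection{Structure of the paper}

Section \ref{s:pre} collects standard facts and proves a lemma on kernels that depend on few linear forms. Theorems \ref{t:array} and \ref{t:schur} are proved in Sections \ref{s:array} and \ref{s:schur}, and Theorems \ref{t:lower}--\ref{t:shallow} in Section \ref{s:nn}. Three technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{s:pre}

\subsection{Distances and Gaussian vectors}

The function $d_H^2$ is jointly convex and weakly lower semicontinuous, and it does not increase under Markov kernels. For finite measures $\mu,\nu$, events $E$ and functions $\varphi$,
\begin{equation}\label{e:hell}
\big|\sqrt{\mu(E)}-\sqrt{\nu(E)}\big|\le d_H(\mu,\nu),\qquad\Big|\int\varphi\,d(\mu-\nu)\Big|\le d_H(\mu,\nu)\Big(2\int\varphi^2d(\mu+\nu)\Big)^{1/2}.
\end{equation}
If $\nu\le\mu$, then $d_H(\mu,\nu)^2$ is at most the mass of $\mu-\nu$.

A Gaussian vector $Z$ satisfies
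\begin{equation}\label{e:gauss}
\E|Z|^4\le3(\E|Z|^2)^2,\qquad\E e^{|Z|^2/(4a)}\le\sqrt2\quad\text{if }\E Z=0\text{ and }a\ge\E|Z|^2.
\end{equation}
On polynomials of degree four in Gaussian variables, the $L^4$ and $L^1$ norms are equivalent up to an absolute constant.

We use \cite[Theorem 3]{CP} in the following form, obtained by whitening. If $A$ is a random positive semi-definite $d\times d$ matrix with $\E A\succeq\tau^2I$, $\tau>0$, then
\begin{equation}\label{e:CP}
d_{TV}(\N(A),\N(\E A))\le C_d\,\tau^{-4}\big(\E\|A-\E A\|_{HS}^8\big)^{1/4}.
\end{equation}

\subsection{Spherical harmonics}

We refer to \cite[Chapters 1 and 2]{DX} for the following facts. Let $S$ be the unit sphere of $\R^p$, $p\ge3$. All spheres carry their uniform probability measure. The space $\mathcal H_j$ of spherical harmonics of degree $j$ has dimension $N_j$, increasing in $j$ and of order $j^{p-2}$. The orthogonal projection onto $\mathcal H_j$ has kernel $N_jC_j(\langle u,u'\rangle)$, where $|C_j|\le C_j(1)=1$. In particular, the projection $\Pi$ onto linear functions has kernel $p\langle u,u'\rangle$. For $|z|<1$, the Poisson operator $P_z$ multiplies $\mathcal H_j$ by $z^j$, and its kernel is a probability density.

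\begin{lemma}\label{l:rank}
Let $H,H'$ be bounded random Hermitian kernels on $S$ with trace norms at most $4$.
\begin{enumerate}
\item[\rm(a)] If $H(u,u')$ depends on $u$ only through $n$ linear forms, the same for all $u'$, then $(\tr\Pi H)^2\le n\|H\|_{HS}^2$.
\item[\rm(b)] If $|\E H-\E H'|\le\varepsilon$ on $S\times S$, then $|\E\tr\Pi H-\E\tr\Pi H'|\le9\varepsilon^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V\subset\R^p$ be the span of the forms. Changing the sign of the component of $u$ in $V^\perp$ preserves both the measure and $H(u,u')$. Hence $\int\langle w,u\rangle H(u,u')\,du=0$ for $w\perp V$. Thus $\Pi H=\Pi_VH$, where $\Pi_V$ projects onto $\{\langle w,\cdot\rangle:w\in V\}$ and has rank at most $n$. Apply the Cauchy--Schwarz inequality.

(b) We may assume $0<\varepsilon<1$. Put $z=\varepsilon^{1/3}$ and $L=(P_z-P_{-z})/(2z)$. Then $\|L-\Pi\|_{op}\le z^2$, and the kernel of $L$ has $L^1$ norm at most $1/z$. The difference to be bounded is therefore at most $8z^2+\varepsilon/z$.
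\end{proof}

\section{Hellinger distance between two sampled arrays}\label{s:array}

A \emph{rectangle} is a choice of two rows and two columns of the array $X$. Let $Q$ be $m^2$ times the average, over all rectangles, of the product of their four entries. Put $s=m^2\q(T)$. The next lemma is proved in Section \ref{a:second}.

\begin{lemma}\label{l:second}
One has $\E[Q\mid T]=s$ and $\E[Q^2\mid T]\le C(1+s^2)$, with $C$ absolute.
\end{lemma}

A direct second moment comparison fails, because $s$ may be very large with small probability. We first show that such kernels can be discarded.

\begin{proof}[Proof of Theorem \ref{t:array}]
Define $Q',s'$ in the same way from $X',T'$. It suffices to prove $\E\min\{1,s\}\le C\eta$ for every $\eta\in(0,1]$ with $\eta\ge d_H(X,X')+\E s'$. Put $R=1/\eta$ and consider the finite measures
\[
\mu=\PP(Q\in\cdot\,,\ s\le R),\qquad\mu'=\PP(Q'\in\cdot\,,\ s'\le R).
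\]
By Markov's inequality and Lemma \ref{l:second},
\[
\PP(s'>R)\le\eta^2,\qquad\int x^2d\mu'\le C(1+R\,\E s')\le2C.
\]
Therefore $\PP(Q'>R/2)\le C\eta^2$. By \eqref{e:hell}, also $\PP(Q>R/2)\le C\eta^2$. When $s>R\ge1$, Lemma \ref{l:second} and the Paley--Zygmund inequality give $\PP(Q>s/2\mid T)\ge c$. It follows that
\[
\PP(s>R)\le C\eta^2.
\]
Thus $\mu$ and $\mu'$ are obtained from the laws of $Q$ and $Q'$ by removing mass at most $C\eta^2$, and $d_H(\mu,\mu')\le C\eta$.

Let $\bar s=\E[s1_{\{s\le R\}}]=\int x\,d\mu$. We have $\int x^2d\mu\le C(1+R\bar s)$ and $\int x\,d\mu'\le\eta$. By \eqref{e:hell},
\[
\bar s\le\eta+C\eta\sqrt{1+R\bar s}\le C\eta+C\sqrt{\eta\bar s}.
\]
Hence $\bar s\le C\eta$, and $\E\min\{1,s\}\le\bar s+\PP(s>R)\le C\eta$.
\end{proof}

\section{Hellinger distance between a Gaussian law and a Wishart mixture}\label{s:schur}

We replace the summands of $\widehat\Sigma$ by their mean, one at a time. This requires two lemmas, proved in Sections \ref{a:tail} and \ref{a:step}. A \emph{Gaussian matrix} is a random matrix with centered, jointly Gaussian entries.

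\begin{lemma}\label{l:tail}
Let $B_t=Z_tZ_t^T$, where $Z_1,\dots,Z_m$ are i.i.d.\ Gaussian matrices. Suppose that $\bar B=\E B_1\preceq I$ and $\theta=\tr\bar B\le10^{-5}m$. For each $l\le m$, with probability at least $1-2e^{-cm}$,
\[
\frac1m\sum_{t\le l}(\bar B-B_t)\preceq\tfrac14I.
\]
\end{lemma}

\begin{lemma}\label{l:step}
Let $U=ZZ^T$ for a Gaussian matrix $Z$, and suppose that $\bar U=\E U$ has trace at most $1/4$. Then
\[
d_H(\N(I+U),\N(I+\bar U))\le C\|\bar U\|_{HS}^2+C\,\PP(\|U\|_{op}>1/2)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:schur}]
Put $R=\tau^2I+\Sigma\circ M$, $Z_t=R^{-1/2}\operatorname{diag}(z_t)M^{1/2}$ and $B_t=Z_tZ_t^T$. Then
\[
\bar B=R^{-1/2}(\Sigma\circ M)R^{-1/2}\preceq I,\qquad\theta=\tr\bar B\le\min\{d,\tau^{-2}\tr(\Sigma\circ M)\}.
\]
We may assume $m\ge4$ and $\theta\le10^{-5}m$, since otherwise the bound is trivial. Let $A_l=I+\frac1m\sum_{t\le l}(B_t-\bar B)$. After multiplication by $R^{-1/2}$, the two laws in the statement become $\N(A_m)$ and $\N(A_0)$.

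Fix $l\ge1$ and put $A=A_{l-1}-\bar B/m$. This matrix is independent of $B_l$, and
\[
A_l=A+B_l/m,\qquad A_{l-1}=A+\bar B/m.
\]
By Lemma \ref{l:tail}, $A\succeq I/2$ outside an event of probability $2e^{-cm}$. Condition on such a value of $A$, and let $U=A^{-1/2}B_lA^{-1/2}/m$. Its mean satisfies $\|\bar U\|_{op}\le2/m$ and $\tr\bar U\le2\theta/m\le1/4$. Hence $\|\bar U\|_{HS}^2\le4\theta/m^2$.

For unit vectors $y,y'$ we have $\E(y^TZ_ly')^2\le y^T\bar By\le1$. Also $\E\|Z_l\|_{op}\le\sqrt\theta$. Gaussian concentration therefore gives
\[
\PP(\|U\|_{op}>1/2)\le\PP(\|Z_l\|_{op}>\sqrt m/2)\le e^{-cm}.
\]
Apply Lemma \ref{l:step}, and average over $A$ using the convexity of $d_H^2$. This yields
\[
d_H(\N(A_l),\N(A_{l-1}))\le C\theta/m^2+Ce^{-cm}.
\]
Summing over $l$ proves the theorem.
\end{proof}

\section{Bounds on the distance between a network and a Gaussian field}\label{s:nn}

\subsection{Proof of Theorem \ref{t:lower}}

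Let $p=\lfloor(n_0-1)/2\rfloor$ and embed $\R\times\R^p\times\R^p$ in $\R^{n_0}$. For $h\in\{f,G\}$ and $u,v$ in the unit sphere $S$ of $\R^p$, write $h(u,v)=h((1,u,v)/\sqrt3)$. Then $f(u,v)$ depends on $u$ only through $n$ linear forms, the same for all $v$. Moreover,
\[
\E[G(u,v)G(u',v')]=\psi(\langle u,u'\rangle+\langle v,v'\rangle),\qquad\psi(t)=\kappa\Big(\frac{1+t}3\Big).
\]
The power series $\psi$ has non-negative coefficients, $\psi(2)=1$ and $\psi''(0)>0$. The inner product of two independent points of $S$ has mean $0$, variance $1/p$ and fourth moment at most $3/p^2$.

In both parts we build a kernel $H_h$ from bounded functions of the values of $h$. For $G$, its squared norm is $O(1/p)$ on average, although its trace on linear functions is of order one. Lemma \ref{l:rank} shows that $f$ cannot have both properties.

\subsubsection{Four inputs}

Let $\delta$ be the supremum of the left-hand side of \eqref{e:four} over $\Sp^4$. For independent points $v,v'$ of $S$, let $\nu_1$ be the law of $(v,v)$ and $\nu_0$ the law of $(v,v')$. Put $\mu=e^{\psi(1)-\psi(0)}\le e$, $\nu=\nu_1-\mu\nu_0$, and
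\[
H_h(u,u')=\int e^{i(h(u,v)-h(u',v'))}\,\nu(dv,dv').
\]
Each of $\nu_1,\nu_0$ produces a positive semi-definite kernel of trace at most $1$. So $H_h$ is Hermitian with trace norm at most $4$. Since $\nu$ has total variation at most $4$,
\begin{equation}\label{e:transfer}
|\E H_f-\E H_G|\le4\delta,\qquad\big|\E\|H_f\|_{HS}^2-\E\|H_G\|_{HS}^2\big|\le16\delta.
\end{equation}
The first bound uses quadruples with $x_3=x_4$.

Write $r=\langle u,u'\rangle$ and $s_{ab}=\langle v_a,v_b\rangle$. The quantity $\E\|H_G\|_{HS}^2$ is the integral of
\[
\exp\big\{-2+\psi(r+s_{12})+\psi(r+s_{34})+\psi(1+s_{13})+\psi(1+s_{24})-\psi(r+s_{14})-\psi(r+s_{23})\big\}
\]
against $du\,du'\,\nu(dv_1,dv_2)\,\nu(dv_3,dv_4)$. Expand $\nu\otimes\nu$ into four terms. In each term, either of $s_{12},s_{34}$ may be identically $1$, and all the other variables are inner products of independent points. As a function of these other variables, the integrand is bounded and is smooth near the origin. It thus equals its first-order Taylor polynomial up to a constant times the sum of their squares. The linear terms have mean zero. The constant terms add up to
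\[
e^{-2+2\psi(1)-2\psi(0)}\big(e^{\psi(1)}-\mu e^{\psi(0)}\big)^2=0.
\]
Therefore $\E\|H_G\|_{HS}^2\le C/p$.

With $s$ an independent copy of $r$, the same Taylor expansion gives
\[
\E\tr\Pi H_G=\frac pe\,\E\big[r\big(e^{\psi(r+1)}-\mu e^{\psi(r+s)}\big)\big]=\beta+O(p^{-1/2}),
\]
where $\beta=e^{\psi(1)-1}(\psi'(1)-\psi'(0))>0$. By Lemma \ref{l:rank} and \eqref{e:transfer},
\[
\beta-Cp^{-1/2}-9(4\delta)^{2/3}\le\E\tr\Pi H_f\le\big(n\,\E\|H_f\|_{HS}^2\big)^{1/2}\le4\sqrt{n\delta}+C\sqrt{n/p}.
\]
If $p/n$ exceeds a suitable constant, this forces $\delta\ge c/n$, which proves \eqref{e:four}.

Adding noise multiplies both expectations in \eqref{e:four} by $e^{-2\tau^2}$. The test function is bounded and Lipschitz, so the bounds on $d_{TV}$, $W_1$ and $W_2$ follow.

\subsubsection{Many inputs}

If $\min\{d,n\}<16$, the claim follows from part (i) and \eqref{e:compare}. By monotonicity in $d$, we may thus assume $16\le d\le n$. Put $\delta=\mathcal E_H(f,d)$ and $m=\lfloor\sqrt d/2\rfloor\ge2$. Define
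\[
Y_h(u,v)=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,h(\epsilon u,\epsilon'v),\qquad T_h=e^{-2\tau^2}\sin Y_h,\qquad H_h=T_hT_h^*.
\]
If $Y_h(u,v)$ is computed from four noisy observations, the mean of its sine over the noise is $T_h(u,v)$. This has two consequences.

First, $\E H_h(u,u')$ is an average of expectations of $[-1,1]$-valued functions of eight observations. Hence $|\E H_f-\E H_G|\le2\delta$.

Second, given the points $u_a,v_b$, the array $X^h$ sampled from $T_h$ can be generated from $4m^2\le d$ observations, by a Markov kernel that does not depend on $h$. Averaging over the points gives
\begin{equation}\label{e:arrays}
d_H(X^f,X^G)\le\delta.
\end{equation}

Write $r=\langle u,u'\rangle$ and $s=\langle v,v'\rangle$. The covariance of $Y_G(u,v)$ and $Y_G(u',v')$ is
\[
\Gamma(r,s)=4\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\psi(\epsilon r+\epsilon's).
\]
This power series is odd in each variable and has non-negative coefficients. The coefficient of $rs$ is $16\psi''(0)$. Put $\gamma=\Gamma(1,1)$. Then $|\Gamma(r,s)|\le\gamma|rs|$ and $r\sinh\Gamma(r,1)\ge16\psi''(0)r^2$. Since $\E H_G(u,u')=e^{-4\tau^2-\gamma}\sinh\Gamma(r,1)$, we get
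\begin{equation}\label{e:trace}
\E\tr\Pi H_G\ge2\beta',\qquad\beta'=8\psi''(0)e^{-4\tau^2-\gamma}>0.
\end{equation}

Let $Y_1,\dots,Y_4$ be the values of $Y_G$ on $\{u,u'\}\times\{v,v'\}$. For $a\ne b$, their covariances satisfy $|c_{ab}|\le\gamma(|r|+|s|)$. We have
\[
\E\prod_{a=1}^4\sin Y_a=\frac{e^{-2\gamma}}{16}\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\exp\Big(-\sum_{a<b}\epsilon_a\epsilon_bc_{ab}\Big).
\]
The terms of order zero and one in the $c_{ab}$ cancel, so this expression is $O(r^2+s^2)$. Integrating over $u,u',v,v'$ gives $\E\,\q(T_G)\le C/p$.

We may assume $9(2\delta)^{2/3}\le\beta'$, since otherwise $\delta\ge c$. Then \eqref{e:trace} and Lemma \ref{l:rank}(b) give $\E\tr\Pi H_f\ge\beta'$. Note that $0\le\tr\Pi H_f\le1$ and $m^2\le n$. Lemma \ref{l:rank}(a), Theorem \ref{t:array} and \eqref{e:arrays} now yield
\[
\beta'^2\,\frac{m^2}n\le\E\Big[\frac{m^2}n(\tr\Pi H_f)^2\Big]\le\E\min\{1,m^2\q(T_f)\}\le C\delta+C\frac{m^2}p.
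\]
If $p/n$ exceeds a suitable constant, we conclude that $\delta\ge cm^2/n\ge cd/(16n)$.\qed

\subsection{Proof of Theorem \ref{t:upper}}

We may assume $n\ge8$. Put $q=\lfloor n^{1/3}\rfloor$ and $m_i=\lfloor n/(2i^2)\rfloor$ for $1\le i\le q$. Then
\[
\sum_im_i\le n,\qquad m_i\ge\frac n{4i^2}\ge\frac{n^{1/3}}4,\qquad\sum_i\frac1{m_i}\le4.
\]
Let $W_i\in\R^{m_i\times n_0}$ have independent centered Gaussian entries of variance $1/m_i$. Let $\Xi_j$ be a standard Gaussian element of $\R^{m_1}\otimes\cdots\otimes\R^{m_j}$, with $\Xi_0$ scalar. Take all these objects independent, and set
\[
f(x)=\sum_{j=0}^q\sqrt{a_j}\,\langle\Xi_j,W_1x\otimes\cdots\otimes W_jx\rangle.
\]
This field belongs to $\mathcal F_n$.

Suppose first that $\tau>0$. Fix $\X\in\Sp^d$. Let $\Sigma$ be its Gram matrix, and let $\widehat\Sigma_i$ be the Gram matrix of $W_ix_1,\dots,W_ix_d$. The law of $f_\X$ is
\[
\N\Big(\tau^2I+\sum_{j=0}^qa_j\widehat\Sigma_1\circ\cdots\circ\widehat\Sigma_j\Big),
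\]
where an empty product is the matrix of ones. We replace $\widehat\Sigma_q,\dots,\widehat\Sigma_1$ by $\Sigma$, in this order.

When $\widehat\Sigma_i$ is to be replaced, the conditional covariance is $\tau^2I+\widehat\Sigma_i\circ M_i+R_i$. Here $R_i$ is the sum of the terms with $j<i$, and
\[
M_i=\widehat\Sigma_1\circ\cdots\circ\widehat\Sigma_{i-1}\circ\sum_{j=i}^qa_j\Sigma^{\circ(j-i)}.
\]
Both matrices are positive semi-definite functions of $W_1,\dots,W_{i-1}$. Put $\bar a_i=\sum_{j\ge i}a_j$. Since $\E|W_lx|^4=1+2/m_l$ for $x\in\Sp$,
\[
\E\big[\tr(\Sigma\circ M_i)^2\big]\le d^2\bar a_i^2\prod_{l<i}(1+2/m_l)\le e^8d^2\bar a_i^2.
\]
Condition on $W_1,\dots,W_{i-1}$ and apply Theorem \ref{t:schur}. Convolution with $\N(R_i)$ does not increase the distance. By convexity of $d_H^2$ and the triangle inequality, all the replacements together cost at most
\[
C\sum_{i\le q}\Big(\frac{d\,\bar a_i}{\tau^2m_i}+e^{-cm_i}\Big)\le\frac{Cd}{\tau^2n}\sum_jj^3a_j+\frac Cn.
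\]
It remains to add $\Delta=\sum_{j>q}a_j\Sigma^{\circ j}$ to the covariance. For deterministic $A\succeq\tau^2I$, the formula for the Gaussian relative entropy gives $D(\N(A+\Delta)\|\N(A))\le(\tr\Delta)^2/(4\tau^4)$. Moreover, $\tr\Delta=d\,\bar a_{q+1}\le\frac dn\sum_jj^3a_j$. Together with \eqref{e:compare}, this proves $\mathcal E_H(f,d)\le Cd/n$.

If $\kappa$ is a polynomial, we may assume $q\ge\deg\kappa$. Then $\Delta=0$, and only the steps $i\le\deg\kappa$ matter. Bounding the minimum in Theorem \ref{t:schur} by $d$ gives a constant independent of $\tau$. The case $\tau=0$ follows by lower semicontinuity.

Finally, let $\tau>0$, and let $\sigma$ be an activation as in the statement, injective on a compact interval $J$ with midpoint $b$. Stack the $W_i$, and zero rows, into an $n\times n_0$ matrix $W$. Choose $\epsilon=\epsilon(W)>0$ so that all coordinates of $b+\epsilon Wx$ lie in $J$ for $x\in\Sp$. Then $f(x)=\tilde g(\sigma(b+\epsilon Wx))$ for a random continuous function $\tilde g$ on $\sigma(J)^n$.

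By \cite{LLPS}, networks with one hidden layer and a continuous non-polynomial activation are dense in $C(\sigma(J)^n)$. Enumerate those with rational parameters, and select the first one within distance $1/n$ of $\tilde g$. For a deterministic $n_2$ large enough, it has at most $n_2$ neurons with probability at least $1-n^{-2}$. On the complementary event use the zero network. The resulting network $\hat f$ has hidden widths $n$ and $n_2$, and
\[
d_H(\hat f_\X,f_\X)^2\le\frac d{2\tau^2n^2}+\frac2{n^2}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{t:last}}

\noindent\underline{\it Lower bound.} Let $f\in\mathcal L_n$ and $\delta=\mathcal E_{TV}(f,2)$. The conditional covariance of $f$ is $A(x,y)=\sum_j\phi_j(x)\phi_j(y)$. For $x,y\in\Sp$ put
\[
V_\pm=A(x,x)+A(y,y)\pm2A(x,y),\qquad v_\pm=2\pm2K(x,y)\in[0,4].
\]
Fix a sign, omit it from the notation, and let $Z=e^{v-V}-1$. Comparing the characteristic functions of $f_{(x,y)}$ and $G_{(x,y)}$ at $\sqrt2(1,\pm1)$ and $2(1,\pm1)$ gives $|\E Z|+\E Z^2\le C\delta$. Both $Z$ and $V\wedge8-v$ are bounded. If $|Z|\le1/2$, then $V\le8$ and $V-v=-\log(1+Z)$. Hence $|V\wedge8-v+Z|\le CZ^2$, and
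\begin{equation}\label{e:V}
|\E[V\wedge8-v]|+\E[(V\wedge8-v)^2]+\PP(V>8)\le C\delta.
\end{equation}
Taking $x=y$ shows that $\PP(A(x,x)>2)\le C\delta$. Define
\[
\tilde A(x,y)=A(x,y)1_{\{A(x,x)\le2\}}1_{\{A(y,y)\le2\}}.
\]
Outside an event of probability $C\delta$, this equals $(V_+\wedge8-V_-\wedge8)/4$, and both quantities are bounded by $2$ in absolute value. So \eqref{e:V} gives $\E\tr\tilde A\ge1-C\delta$ and $\E\|\tilde A-K\|_{HS}^2\le C\delta$, for the operators on $L^2(\Sp)$.

Let $P$ be the orthogonal projection onto the range of $\tilde A$, which has dimension at most $n$. Since $\tr K=1$,
\[
\tr\tilde A=\tr PK+\tr P(\tilde A-K)\le1-\Lambda(n)+\sqrt n\,\|\tilde A-K\|_{HS}.
\]
Taking expectations gives $\Lambda(n)\le C\sqrt{n\delta}$.

\medskip
\noindent\underline{\it Upper bound.} The operator $K$ is scalar on each space of spherical harmonics of $\Sp$. Order the spaces with non-zero eigenvalue by decreasing eigenvalue, and keep the longest initial segment of total dimension $N\le n/2$. Write $K=K_0+K_1$, where $K_0$ is the part that is kept. The kernel $K_1$ is rotation invariant, so $K_1(x,x)=\Lambda(N)$ for every $x$.

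We claim that $\Lambda(N)\le2\Lambda(n/4)$. This is clear if $N\ge n/4$ or $\Lambda(N)=0$. Otherwise the next space extends beyond the index $n/2$, so at least half of its indices exceed $n/4$, and the claim follows.

Take $N$ deterministic features representing $K_0$. Take as further features $m=\lceil n/2\rceil$ independent centered Gaussian fields with covariance $K_1/m$. On any $d$ inputs, the conditional covariance $A$ of the resulting field satisfies $\E A=K$ and $\E\|A-K\|_{HS}^8\le C_d\Lambda(N)^8m^{-4}$. Now apply \eqref{e:CP} to $\tau^2I+A$.\qed

\subsection{Proof of Theorem \ref{t:shallow}}

\noindent\underline{\it Lower bound.} Let $\delta=\mathcal E_{TV}(f,4)$, and let $S$ be the unit sphere of $\R^p$. For a field $h$, let $T_h$ be the operator on $L^2(S)$ with kernel $h((u,v)/\sqrt2)$.

Fix a smooth non-increasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $V_\ell$ multiply $\mathcal H_j$ by $\chi(j/\ell)$. The kernels of these operators satisfy $\sup_{\ell,u}\int|V_\ell(u,u')|\,du'<\infty$; see \cite[Section 2.6]{DX}. For a large integer $C_1$ to be fixed below, put
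\[
k=C_1\ell^2,\qquad B=V_{2k}-V_\ell,\qquad M_h=BT_hB,\qquad n'=4kn.
\]
The multiplier of $B$ lies in $[0,1]$, equals $1$ on $[2\ell,2k]$, and vanishes outside $(\ell,4k)$. Since $N_\ell\asymp\ell^{p-2}$, we can choose $\ell\asymp n^{1/(p-4)}$ with $N_\ell\ge48n'$.

As a function of $u$, a ridge function is zonal about an axis that does not depend on $v$. Its projection onto each $\mathcal H_j$ thus lies in a fixed line. Hence $\operatorname{rank}M_f\le n'$. By the Eckart--Young and Cauchy--Schwarz inequalities, every Hilbert--Schmidt operator $M$ then satisfies
\begin{equation}\label{e:EY}
\|M\|_{HS}^2\le\sqrt{n'}\,\|MM^*\|_{HS}+\|M-M_f\|_{HS}^2.
\end{equation}

We next study $M_G$. Expand $\kappa((r+s)/2)=\sum_{j,j'}b_{jj'}C_j(r)C_{j'}(s)$. In an orthonormal basis of harmonics, $T_G$ has independent centered Gaussian entries, of variance $b_{jj'}/(N_jN_{j'})$ in the block $(j,j')$. Put $b=\E\|M_G\|_{HS}^2\le1$. The variances in any row or column of $M_G$ add up to at most $b/N_\ell$. Wick's formula therefore gives
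\begin{equation}\label{e:wick}
\E\|M_GM_G^*\|_{HS}^2\le3b^2/N_\ell\le b^2/(16n').
\end{equation}

To bound $b$ from below, write $r^l=\sum_{j\le l}\pi_l(j)C_j(r)$, where $\pi_l$ is a probability vector. By orthogonality,
\[
\pi_l(j)\le N_j\iint|\langle u,u'\rangle|^l\,du\,du'\le CN_j\,l^{-(p-1)/2}.
\]
Also $\sum_{j<2\ell}N_j\le C\ell^{p-1}$. If $C_1$ is large, it follows that $\pi_l([2\ell,l])\ge1/2$ for all $l\ge k/3$. For $k\le i\le2k$, at least half of the weight in the binomial expansion of $((r+s)/2)^i$ is on terms with both exponents at least $i/3$. Hence
\[
b\ge\sum_{j,j'\in[2\ell,2k]}b_{jj'}\ge\frac18\sum_{k\le i\le2k}a_i\ge ck^{-\alpha}.
\]

To use total variation, we truncate. Let $\phi(y)$ be the expectation of $y+\tau\xi_1$ clipped to $[-R,R]$. Put $\varepsilon=b/(24\sqrt{n'})$. Since $1/\varepsilon$ is at most polynomial in $n$, some $R\le C\sqrt{\log n}$ gives $\E|G(x)-\phi(G(x))|^4\le\varepsilon^4$. For $j\le4$, the expectations of $\prod_{i\le j}\phi(h(x_i))$ for $h=f$ and $h=G$ differ by at most $2R^j\delta$.

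The numbers $\phi(y)$ and $y-\phi(y)$ have the same sign, so $(y-\phi(y))^2\le y^2-\phi(y)^2$. Since $\E f(x)^2\le1$ and $\E\phi(G(x))^2\ge1-2\varepsilon$, we get
\[
\E\|M_{\phi(f)}-M_f\|_{HS}^2\le2\varepsilon+2R^2\delta.
\]
The quantities $\|M_{\phi(h)}\|_{HS}^2$ and $\|M_{\phi(h)}M_{\phi(h)}^*\|_{HS}^2$ are integrals of products of two and four values of $\phi(h)$. The integrating measures are built from the kernel of $B^2$, so their total variation is bounded by a constant. Moreover, $\E\|M_{\phi(G)}-M_G\|_{HS}^4\le\varepsilon^4$. Using \eqref{e:wick} and the triangle inequality for the Schatten norms of orders $2$ and $4$, we obtain
\[
\E\|M_{\phi(f)}\|_{HS}^2\ge b-2\varepsilon-CR^2\delta,\qquad\E\|M_{\phi(f)}M_{\phi(f)}^*\|_{HS}\le\frac b{2\sqrt{n'}}+2\varepsilon^2+CR^2\sqrt\delta.
\]
Insert these three estimates into \eqref{e:EY} with $M=M_{\phi(f)}$. As $4\varepsilon+2\sqrt{n'}\varepsilon^2\le b/4$, we find $b/4\le CR^2\sqrt{n'\delta}$. Thus
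\[
\delta\ge\frac{c\,k^{-2\alpha-1}}{n(\log n)^2},\qquad k\asymp n^{2/(p-4)},
\]
which is the stated bound.

\medskip
\noindent\underline{\it The ReLU covariance.} Here $K(x,y)=2n_0\int_\Sp\langle w,x\rangle_+\langle w,y\rangle_+\,dw$ and $\kappa''(t)=\pi^{-1}(1-t^2)^{-1/2}$. So $a_j\asymp j^{-5/2}$ for even $j$, and one can take $\alpha=3/2$.

Partition $\Sp$ into $n$ cells of equal measure and diameter at most $Cn^{-1/(n_0-1)}$; see \cite{Leo}. Draw independent points $w_j$, uniformly in the $j$-th cell, and an independent standard Gaussian vector $\zeta$. Let
\[
f(x)=\sqrt{2n_0/n}\,\sum_{j=1}^n\zeta_j\langle w_j,x\rangle_+.
\]
Its conditional covariance $A$ has mean $K$. Each value of $A-K$ is a sum of $n$ independent centered terms bounded by $Cn^{-1-1/(n_0-1)}$, so its $L^8$ norm is at most $Cn^{-1/2-1/(n_0-1)}$. The upper bound follows from \eqref{e:CP}.\qed

\section{Appendix}

\subsection{Proof of Lemma \ref{l:second}}\label{a:second}

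Condition on $T$, and write $H=TT^*$ and $\q=\q(T)$. The product over one rectangle has mean $\iint H^2=\q$, so $\E Q=s$.

The proportion of ordered pairs of rectangles sharing exactly $i$ rows and $j$ columns is at most $Cm^{-i-j}$. Let $e_{ij}$ be the expected product of the eight entries of such a pair. Then $\E Q^2\le C\sum_{i,j}m^{4-i-j}|e_{ij}|$. Since $\q(T^*)=\q(T)$, it suffices to consider $i\ge j$. We use $X_{ab}^2=1$, $|H|\le1$ and $\|H\|_{op}\le\sqrt\q\le1$.
\begin{itemize}
\item One has $e_{00}=\q^2$ and $e_{22}=1$.
\item One has $e_{10}=\int\varrho^2$, where $\varrho(u)=\int H(u,u')^2du'$. As $H(u,\cdot)$ is the image under $T$ of $T(u,\cdot)$, we have $\varrho\le\|T\|_{op}^2\le\sqrt\q$. Also $\int\varrho=\q$. Hence $e_{10}\le\q^{3/2}$.
\item One has $e_{20}=\iint H^4\le\q$.
\item For $(i,j)=(1,1)$, the entries that are not shared form a cycle of length six. Hence $0\le e_{11}=\tr H^3\le\q$.
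\item For $(i,j)=(2,1)$, they form a rectangle. Hence $e_{21}=\q$.
\end{itemize}
Altogether, $\E Q^2\le C(s^2+s^{3/2}+s+1)\le C(1+s^2)$.\qed

\subsection{Proof of Lemma \ref{l:tail}}\label{a:tail}

We may assume $\theta>0$. Put $\Delta=\sum_{t\le l}(\bar B-B_t)$, $b(y)=y^T\bar By$, $a=1/100$ and $\beta=m/1000$. The variable $y^TB_ty=|Z_t^Ty|^2$ is non-negative, with mean $b(y)$ and second moment at most $3b(y)^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E e^{\Psi(y)}\le1,\qquad\Psi(y)=a\,y^T\Delta y-\tfrac32ma^2b(y)^2.
\]
Let $\pi_w$ be the Gaussian law with mean $w$ and covariance $I/\beta$. By Markov's inequality, $\log\int e^\Psi d\pi_0\le\beta$ with probability at least $1-e^{-\beta}$. On this event, the variational formula for the relative entropy gives, for all unit vectors $w$ at once,
\[
\int\Psi\,d\pi_w\le D(\pi_w\|\pi_0)+\beta=\tfrac32\beta.
\]
We have $\int y^T\Delta y\,d\pi_w=w^T\Delta w+\tr\Delta/\beta$. By \eqref{e:gauss}, $\int b^2d\pi_w\le3(1+\theta/\beta)^2$. Again by \eqref{e:gauss}, $-\tr\Delta\le\sum_{t\le m}\tr B_t\le4m\theta$ outside an event of probability $(\sqrt2/e)^m$. On the intersection of the two good events,
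\[
\frac{w^T\Delta w}m\le\frac{4\theta}\beta+\frac{9a}2\Big(1+\frac\theta\beta\Big)^2+\frac{3\beta}{2am}\le0.04+0.05+0.15<\frac14.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{l:step}}\label{a:step}

Norms and scalar products of functions are taken in $L^2(\N(I))$. For $0\preceq V\preceq I/2$, let $p_V$ be the density of $\N(I+V)$ with respect to $\N(I)$. Gaussian integration gives $\langle p_V,p_{V'}\rangle=\det(I-VV')^{-1/2}$. Write
\[
p_V(x)=1+\tfrac12(x^TVx-\tr V)+\rho_V(x).
\]
The remainder $\rho_V$ is orthogonal to polynomials of degree at most two. Hence
\[
\langle\rho_V,\rho_{V'}\rangle=e^L-1-t/2,\qquad t=\tr VV',\quad L=-\tfrac12\log\det(I-VV').
\]
The eigenvalues of $VV'$ lie in $[0,1/4]$, so $0\le L\le\min\{t,(t+t^2)/2\}$. It follows that
\begin{equation}\label{e:rho}
\langle\rho_V,\rho_{V'}\rangle\le L-t/2+L^2e^L/2\le t^2e^t.
\end{equation}

Let $\alpha=\PP(\|U\|_{op}>1/2)$ and $\tilde U=U1_{\{\|U\|_{op}\le1/2\}}$. Then $d_H(\N(I+U),\N(I+\tilde U))\le\sqrt{2\alpha}$. By \eqref{e:gauss},
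\[
\|\E\tilde U-\bar U\|_{HS}\le\big(\alpha\,\E(\tr U)^2\big)^{1/2}\le\sqrt\alpha.
\]
Let $(U',\tilde U')$ be an independent copy of $(U,\tilde U)$. We have $\tr\tilde U\tilde U'\le\min\{\tr UU',\frac12\tr U\}$. Moreover, $\tr UU'$ is a non-negative polynomial of degree four in Gaussian variables, with mean $\|\bar U\|_{HS}^2$. By \eqref{e:rho}, \eqref{e:gauss} and the equivalence of moments,
\[
\|\E\rho_{\tilde U}\|^2=\E\langle\rho_{\tilde U},\rho_{\tilde U'}\rangle\le\big(\E(\tr UU')^4\big)^{1/2}\big(\E e^{\tr U}\big)^{1/2}\le C\|\bar U\|_{HS}^4.
\]
By \eqref{e:rho}, also $\|\rho_{\bar U}\|\le C\|\bar U\|_{HS}^2$. Therefore
\[
\|\E p_{\tilde U}-p_{\bar U}\|\le C\|\bar U\|_{HS}^2+C\sqrt\alpha.
\]
Finally, $p_{\bar U}\ge\det(I+\bar U)^{-1/2}\ge e^{-1/8}$ everywhere. Hence
\[
d_H(\N(I+\tilde U),\N(I+\bar U))\le e^{1/16}\|\E p_{\tilde U}-p_{\bar U}\|,
\]
and the lemma follows from the triangle inequality.\qed

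\end{document}
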